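# MAXIMIN RANKING FOR HIERARCHICAL MULTI-LABEL CLASSIFICATION WITH DEPENDENT CLASSIFIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two-stage methods for hierarchical multi-label classification merge the outputs of class-specific classifiers into one ranking. The known optimal method sorts mLPRs, whose computation assumes conditionally independent scores. We ask which ranking is best when the hit curve of each classifier is known but their dependence is arbitrary. We solve this problem exactly for every tree or DAG hierarchy and every number of individuals. The largest expected area under the hit curve that can be guaranteed is the value of a linear program of polynomial size. It is attained by running HierRank on transformed within-class ranks and letting its block averages prescribe expected positions. With independent individuals, this rule is maximin up to a vanishing error that does not depend on the hierarchy. We also determine when the hierarchy yields a guaranteed gain. Such a gain in area can exist even when no single class and no single cutoff admits one.

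**Keywords** hierarchical classification, hit curve, HierRank, unknown dependence, majorization

## 1 Introduction

In hierarchical multi-label classification (HMC), an individual that belongs to a class also belongs to all of its ancestors. A two-stage method trains one classifier per class and then ranks all class–individual pairs together. Without a hierarchy, Jiang et al. (2014) proposed sorting the local precision rates (LPRs). Ye et al. (2022) proved that sorting the multivariate local precision rates (mLPRs) respects the hierarchy and maximizes the expected area under the hit curve (AUHC). They also introduced the algorithm HierRank, which restores the hierarchy when estimated mLPRs violate it.

Their formula for the mLPRs needs the scores to be independent given the labels. Separate training does not ensure this, since all the classifiers examine the same individual. In their disease data, 26 of the 110 classes have the same scores as their parents. What should the second stage do if it trusts the hierarchy and each classifier's hit curve, and nothing else?

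The closest work is that of de Oliveira et al. (2026) on sources of information with unknown correlation. We take from them the maximin criterion and the idea of seeking a least informative experiment that dominates every source. For two states they give an explicit solution, which corresponds to the ROC convex hull of Provost and Fawcett (2001). For more states they give a characterization by concavification. Arieli et al. (2025) treat symmetric sources, and Guo et al. (2026) compute a related benchmark by a linear program with variables for each joint profile of forecasts. These results do not give a tractable rule for HMC. With $n$ objects there can be $2^n$ states and $n!$ actions, and each classifier is calibrated only against its own label.

We show that the problem nevertheless has an exact solution, and that its main step is HierRank. The averaging that was designed to repair estimation error is optimal against unknown dependence, once it is done on the right scale. The solution contains a rank version of LPR sorting and the ROC convex hull as its two extreme cases.

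Section 2 sets up the model. Section 3 identifies the least favorable dependence, and Section 4 gives the matching rule. Section 5 works out two examples, and Section 6 concludes. The theorems are proved in Appendix A.

## 2 Notation and Model

### 2.1 Notation

The hierarchy $\mathcal G$ is a DAG on $K$ classes, and $pa(k)$ is the set of parents of $k$. With $M$ individuals there are $n=KM$ objects $i=(k,m)$. Arrays are $K\times M$, with entrywise inner product $\langle\cdot,\cdot\rangle$. An array $z$ is **monotone** if $z_{pm}\ge z_{km}$ whenever $p\in pa(k)$. Let $\mathcal C$ be the cone of monotone arrays. Its $0/1$ members form the set $\mathcal Y$ of possible label arrays.

A ranking $\pi=(\pi_1,\dots,\pi_n)$ lists the objects. It is **consistent** if every object follows its parents. Fix weights $w_1\ge\dots\ge w_n\ge0$ and put
$$U(\pi,y)=\sum_{r=1}^n w_r\,y_{\pi_r}.$$
The AUHC is the case $w_r=n-r+1$. The truncated area and the number of hits at a cutoff are other cases.

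We write $a\prec b$ if $a$ and $b$ have equal totals and, for every $L$, the $L$ largest entries of $a$ sum to at most those of $b$. The following are equivalent (Marshall et al., 2011):

- $a\prec b$.
- The totals agree and $\sum_i(a_i-t)^+\le\sum_i(b_i-t)^+$ for all real $t$.
- $a$ is the mean of a random rearrangement of $b$.

After sorting, the rearrangement can be sampled with at most $n-1$ independent random transpositions. With $z_{[r]}$ the $r$-th largest entry of $z$, define
$$A(z)=\sum_r w_rz_{[r]}=\max_{a\prec w}\langle a,z\rangle .$$
We often use *summation by parts*: $\sum_j c_jd_j\ge0$ for every nonincreasing $c$ if and only if $d$ has nonnegative partial sums and total zero.

### 2.2 Model

Let $Y\in\mathcal Y$ be the labels and $S$ the scores. Let $\sigma_k(j)$ be the individual with the $j$-th highest score in class $k$, with ties broken by index. The **profile** $\ell$ and the expected hit curves $H_k$ are
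$$\ell_{kj}=\mathbb P(Y_{k,\sigma_k(j)}=1),\qquad H_k(j)=\ell_{k1}+\dots+\ell_{kj}.$$
Put $s_k=H_k(M)$ and $s=\sum_k s_k$.

**Assumption 1** *The rows of $\ell\in[0,1]^{K\times M}$ are nonincreasing, and $s_p\ge s_k$ for $p\in pa(k)$.*

The first condition can be arranged by renumbering the places in each list. The second is forced by the hierarchy.

Let $\mathcal P(\ell)$ be the set of **all** laws of $(Y,S)$ with $Y\in\mathcal Y$ and profile $\ell$. A **rule** maps $S$ to a possibly random ranking. We seek a rule that maximizes $\inf_{\mathcal P(\ell)}\mathbb E\,U(\pi,Y)$.

## 3 The Maximin Problem and Its Least Favorable Law

### 3.1 Motivation

Assuming conditional independence wrongly can be far worse than guessing. No rule has expected AUHC above $ns$, and a uniformly random ranking has $(n+1)s/2$.

**Proposition 2** *For every integer $t\ge3$ there are a forest and a law with Markov labels such that sorting LPRs has expected AUHC at least $(1-3/t)ns$, while sorting the mLPRs computed under conditional independence has at most $4ns/t$. Both use the exact class-wise distributions.*

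**Proof** Choose $R$ with $\theta=(1-1/t)^R<t^{-2}$. Take a chain of $R$ classes that share one label, of prevalence $1/2$, and one score. The score is $1$ with probability $1/t$ for a positive individual, and is $0$ otherwise. Add $tR$ isolated classes with constant scores and independent labels of prevalence $t^{-2}$. Individuals are independent, and $s=MR(1/2+1/t)$.

Every LPR in the chain is at least $2/5$, so LPR sorting puts the chain objects first. This gives at least $\frac{MR}{2}\cdot\frac{nt}{t+1}\ge(1-3/t)ns$.

Conditional independence gives a chain object with score $0$ the value $\theta/(1+\theta)<t^{-2}$. Such objects lie in the last $n/(t+1)$ positions. The expected area is then at most
$$nMR\Big(\frac1{2t}+\frac1t+\frac1{2(t+1)}\Big)\le \frac{4ns}{t}.\qquad\blacksquare$$

### 3.2 An Upper Bound for All Rules

Consider the monotone arrays whose hit curves dominate the given ones:
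$$\mathcal Q(\ell)=\Big\{Q\in\mathcal C:\ \sum_{j'\le j}Q_{kj'}\ge H_k(j)\ \text{ for all }k,j,\text{ with equality at }j=M\Big\}.$$
Define
$$V(\ell)=\min_{Q\in\mathcal Q(\ell)}A(Q).\tag{3.1}$$
The array $Q_{kj}=\min\{1,(s_k-j+1)^+\}$ is feasible. The function $A$ is polyhedral and is at least $s\sum_r w_r/n$ on $\mathcal Q(\ell)$. Hence the minimum is attained.

**Proposition 3** *(a) Some minimizer of (3.1) has nonincreasing rows and entries in $[0,1]$.*

*(b) For each $Q\in\mathcal Q(\ell)$ with entries in $[0,1]$, some law in $\mathcal P(\ell)$ has $\mathbb E[Y\mid S]=Q$.*

*Consequently there is a law in $\mathcal P(\ell)$ under which every rule has $\mathbb E\,U\le V(\ell)$.*

**Proof** (a) Sorting every row preserves monotonicity and $A$, and does not lower partial sums. Lemma 11 in the appendix then moves the entries into $[0,1]$ without increasing $A$.

(b) Row $k$ of $\ell$ is majorized by row $k$ of $Q$. So there is a random permutation $\sigma_k$ with $\mathbb E\,Q_{k,\sigma_k(j)}=\ell_{kj}$. Set $S_{k,\sigma_k(j)}=-j$ and $Y_{km}=\mathbb I\{\xi_m\le Q_{km}\}$, where the $\xi_m$ are uniform on $(0,1)$ and independent of the permutations. Then $Y\in\mathcal Y$, the profile is $\ell$, and $\mathbb E[Y\mid S]=Q$. Under this law every rule has $\mathbb E\,U\le A(Q)$. ■

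### 3.3 When the Hierarchy Helps

Give object $(k,\sigma_k(j))$ the value $\ell_{kj}$ and sort. This rank version of LPR sorting ignores the hierarchy and earns exactly $A(\ell)$ under every law. Theorem 7 will show that $V(\ell)$ is attainable, so $V(\ell)-A(\ell)$ is the guaranteed gain from the hierarchy.

**Proposition 4** *(a) If $\ell$ is monotone, then $V(\ell)=A(\ell)$.*

*(b) For the AUHC, $V(\ell)-A(\ell)\ge\frac14\operatorname{dist}(\ell,\mathcal C)^4$, where the distance is Euclidean. Thus the gain is positive exactly when some child's hit curve is somewhere steeper than its parent's.*

*(c) If $\mathcal G$ is connected and all $s_k$ are equal, (3.1) is solved by giving every class the least concave majorant of $\max_kH_k$ as its hit curve.*

**Proof** Take $Q$ as in Proposition 3(a). Row by row, and hence overall, $\ell\prec Q$. So $V(\ell)\ge A(\ell)$. A monotone $\ell$ is itself feasible, which proves (a).

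For (b), put $d_L=\sum_{r\le L}(Q_{[r]}-\ell_{[r]})\ge0$ and $D=\max_Ld_L$. We have $d_0=d_n=0$ and $|d_L-d_{L-1}|\le1$. Therefore
$$V(\ell)-A(\ell)=\sum_Ld_L\ge\sum_{r\in\mathbb Z}(D-|r|)^+\ge D^2.$$
Summation by parts gives $\langle Q-\ell,\ell\rangle\ge0$. With $c_L=Q_{[L]}+\ell_{[L]}\in[0,2]$, it follows that
$$\|Q-\ell\|^2\le\|Q\|^2-\|\ell\|^2=\sum_{L<n}d_L(c_L-c_{L+1})\le2D.$$
Since $Q\in\mathcal C$, this proves (b).

In (c), monotonicity and equal totals force the rows of $Q$ to coincide. Their common hit curve is concave and dominates each $H_k$. The least such curve is feasible, and its increments are majorized by those of any other. ■

## 4 Ranking Algorithm Based on Transformed Ranks

### 4.1 Computation of the Transform

For an array $x$, let $\bar x$ be its Euclidean projection onto $\mathcal C$, that is, its isotonic regression. The next facts are classical (Barlow and Brunk, 1972; Sidney, 1975). We prove them in the form needed.

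**Proposition 5** *(a) $\langle\bar x,z\rangle\ge\langle x,z\rangle$ for all $z\in\mathcal C$, with equality for $z=\mathbb I\{\bar x>t\}$. In particular $x$ and $\bar x$ have the same total.*

*(b) For every real $t$,*
$$\sum_i(\bar x_i-t)^+=\max_{y\in\mathcal Y}\langle x-t\mathbf 1,y\rangle.\tag{4.1}$$

*(c) A maximizer of $\sum_r(n-r+1)x_{\pi_r}$ among consistent rankings lists the objects in nonincreasing order of $\bar x$.*

**Proof** (a) The array $\bar x+\eta z$ lies in $\mathcal C$ for $\eta>0$. For $z=\mathbb I\{\bar x>t\}$ it also does so for small $\eta<0$. Differentiate its squared distance to $x$ at $\eta=0$.

(b) By (a), $\langle x-t\mathbf 1,y\rangle\le\langle\bar x-t\mathbf 1,y\rangle\le\sum_i(\bar x_i-t)^+$, with equality at $y=\mathbb I\{\bar x>t\}$.

(c) Let $B=\{\bar x>t\}$, where $t$ is not a value of $\bar x$, and let $I$ be an initial segment of the ranking. Apply (a) to the indicators of $B$, $B\cap I$ and $B\cup I$. It shows that $x$ has average above $t$ on $B\setminus I$ and below $t$ on $I\setminus B$, whenever these sets are nonempty.

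Moving $B$ to the front, with relative orders kept, preserves consistency. It changes the objective by $\sum[(x_{i'}-t)+(t-x_i)]$, summed over pairs with $i\notin B$ ahead of $i'\in B$. Group the first terms by $i$ and the second by $i'$. The change is then seen to be positive if any such pair exists. ■

On a forest, HierRank returns the maximizer in (c) (Ye et al., 2022, Theorem 5). The level sets of $\bar x$ are therefore consecutive blocks of its list, and by (a), $\bar x$ is the average of $x$ on each block. We call $\bar x$ the **block averages**. They are the slopes of the least concave majorant of the partial sums of $x$ along that list. On any DAG, we call a consistent ranking that sorts $\bar x$ a **HierRank order** of $x$.

Let $\mathcal D$ be the cone of arrays with nonincreasing rows. The admissible transforms are
$$\Psi=\{\psi\in\mathcal D:\ \bar\psi\prec w\}.$$

**Proposition 6** *We have*
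$$V(\ell)=\max_{\psi\in\Psi}\langle\psi,\ell\rangle,\tag{4.2}$$
*and this is a linear program with $O(n^2)$ variables and constraints.*

**Proof** Write $\mathcal C^*$ and $\mathcal D^*$ for the dual cones. We first claim that $\bar\psi\prec w$ if and only if $a-\psi\in\mathcal C^*$ for some $a\prec w$. In one direction take $a=\bar\psi$. In the other, the totals agree because $\pm\mathbf 1\in\mathcal C$, and (4.1) gives
$$\sum_i(\bar\psi_i-t)^+\le\max_{y\in\mathcal Y}\langle a-t\mathbf 1,y\rangle\le\sum_i(a_i-t)^+ .$$
So $\bar\psi\prec a\prec w$. The cone $\mathcal C^*$ has one generator per edge and individual, and $a$ is the image of $w$ under a doubly stochastic matrix. This gives the linear program.

Summation by parts shows that $\mathcal Q(\ell)=\mathcal C\cap(\ell+\mathcal D^*)$. Thus, for $\psi\in\Psi$ and $Q\in\mathcal Q(\ell)$,
$$\langle\psi,\ell\rangle\le\langle\psi,Q\rangle\le\langle\bar\psi,Q\rangle\le A(Q).$$
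Now let $Q$ be optimal. Subdifferentials of polyhedral convex functions add at any point of their common domain (Rockafellar, 1970, Theorem 23.8). So there is $a\prec w$ with $\langle a,Q\rangle=A(Q)$ and $a=\gamma+\psi$, where
$$\gamma\in\mathcal C^*,\quad\langle\gamma,Q\rangle=0,\quad\psi\in\mathcal D,\quad\langle\psi,Q-\ell\rangle=0 .$$
By the claim $\psi\in\Psi$, and $\langle\psi,\ell\rangle=\langle a,Q\rangle=V(\ell)$. ■

### 4.2 Algorithms

**Algorithm 1** Maximin HierRank.

**Input:** the hierarchy, the scores, and a transform $\psi\in\Psi$.

1. Replace each score by its transformed rank: $x_{k,\sigma_k(j)}=\psi_{kj}$.
2. Compute the block averages $\bar x$.
3. Draw a random ranking in which object $i$ has expected weight $\bar x_i$.
4. While some object is ahead of one of its parents, exchange the two.

**Output:** the resulting ranking.

For the AUHC, step 3 gives object $i$ the expected position $n+1-\bar x_i$. The main point is that this step is always possible. The condition $\bar\psi\prec w$ only covers the case where all $K$ classifiers order the individuals alike. However, disagreement among them can only make the block averages less spread out.

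**Theorem 7** *For every $\psi\in\Psi$, Algorithm 1 is well defined and returns a consistent ranking. For every score array and every $y\in\mathcal Y$,*
$$\mathbb E_\pi\, U(\pi,y)\ \ge\ \langle x,y\rangle=\sum_{k,j}\psi_{kj}\,y_{k,\sigma_k(j)}.\tag{4.3}$$
*Moreover,*
$$\max_{\text{rules}}\ \inf_{\mathcal P(\ell)}\mathbb E\,U=\min_{\mathcal P(\ell)}\ \max_{\text{rules}}\mathbb E\,U=V(\ell),$$
*and Algorithm 1 attains this value when $\psi$ solves (4.2). The competing rules need not respect the hierarchy.*

The transform is computed once, before any scores are seen. On a forest, step 2 is one call to HierRank. On a DAG it is a convex quadratic program, so the rule takes polynomial time. In contrast, maximizing the objective of Proposition 5(c) on a DAG is NP-hard (Lawler, 1978).

One can also stop after step 2 and sort. For an array $p$, let $U^\cap(\pi,p)=\sum_r w_rz_r$, where $z$ lists the increments of the least concave majorant of $L\mapsto\sum_{r\le L}p_{\pi_r}$. This is the hit-curve analogue of the area under the ROC convex hull.

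**Theorem 8** *Let $\psi$ solve (4.2), and let $\pi^\circ$ be any HierRank order of $x$.*

*(a) The rule $\pi^\circ$ is exactly maximin over $\mathcal P(\ell)$ for the criterion $\mathbb E\,U^\cap(\pi,\mathbb E[Y\mid S])$, and the value is $V(\ell)$.*

*(b) For the AUHC and every $y\in\mathcal Y$, the number of pairs in which $\pi^\circ$ puts a negative ahead of a positive is at most $2(A(y)-\langle x,y\rangle)$.*

The bound in (b) is twice the one that (4.3) gives for Algorithm 1. Balcan et al. (2008) found the same factor for sorting a tournament by degree.

### 4.3 Independent Individuals and Estimated Curves

The law in Proposition 3 does not make the individuals i.i.d., and Algorithm 1 uses only ranks. Neither matters much when $M$ is large.

Fix a law $\mu_k$ for the label and score of each class, with prevalences that respect the hierarchy. Let $LPR_k=\mathbb P(Y_k=1\mid S_k)$, and let $\ell_{kj}$ be the mean of the $j$-th largest of $M$ independent copies of $LPR_k$. Consider all laws with i.i.d. individuals, labels in $\mathcal Y$, and these class-wise distributions.

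**Theorem 9** *Run Algorithm 1 on the lists ordered by LPR, with $\psi$ solving (4.2) for the AUHC. Its expected AUHC is at least $V(\ell)$ under each of these laws. Under one of them, every rule, including sorting the true mLPRs, has expected AUHC at most*
$$V(\ell)+\frac{n^2}{4\sqrt M}.$$

In practice the hit curves are estimated. Let $\mathcal L$ be the set of profiles satisfying Assumption 1 whose hit curves all lie within $\varepsilon M$ of given estimates, as in a simultaneous confidence band.

**Theorem 10** *Let $\mathcal G$ be a forest and suppose that the true profile $\ell$ lies in $\mathcal L$. Choose $\psi\in\Psi$ to maximize $\min_{\ell'\in\mathcal L}\langle\psi,\ell'\rangle$. Then Algorithm 1 has $\mathbb E\,U\ge V(\ell)-6\varepsilon nw_1$ throughout $\mathcal P(\ell)$.*

## 5 Evaluation on Exact Examples

### 5.1 A gain that only the area detects

Take one parent (first row), one child, and $M=3$. Let
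$$\ell=\begin{pmatrix}.9&.4&.3\\.6&.6&0\end{pmatrix},\quad Q^a=\begin{pmatrix}.9&.6&.1\\.6&.6&0\end{pmatrix},\quad Q^b=\begin{pmatrix}.9&.4&.3\\.8&.4&0\end{pmatrix}.$$
Both $Q^a$ and $Q^b$ lie in $\mathcal Q(\ell)$. Sorting each array gives the following hit curves.

| Cutoff | 1 | 2 | 3 | 4 | 5 | 6 | Area |
|---|---|---|---|---|---|---|---|
| $\ell$ | 0.9 | 1.5 | 2.1 | 2.5 | 2.8 | 2.8 | 12.6 |
| $Q^a$ | 0.9 | 1.5 | 2.1 | 2.7 | 2.8 | 2.8 | 12.8 |
| $Q^b$ | 0.9 | 1.7 | 2.1 | 2.5 | 2.8 | 2.8 | 12.8 |

At each cutoff, one of the last two rows agrees with the first. By Proposition 3(b), no rule guarantees an improvement at any cutoff. Nor can a rule guarantee a better list within either class, since $Q^b$ keeps the parent's row and $Q^a$ keeps the child's. Yet
$$\psi=\begin{pmatrix}6&2&2\\5&5&1\end{pmatrix}\quad\text{has}\quad\bar\psi=\begin{pmatrix}6&3.5&2\\5&3.5&1\end{pmatrix}\prec(6,5,4,3,2,1)$$
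and $\langle\psi,\ell\rangle=12.8$. So Algorithm 1 gains at least $0.2$ in area under every law. Dependence can remove the gain at any one cutoff, but not at all of them together.

### 5.2 The transform is needed

Let $M=2$. Take a parent with profile $(1,0)$, a child with profile $(\frac12,\frac12)$, and an isolated class with profile $(\frac34,\frac34)$. The totals force the parent and child to share their labels.

Under every law, sorting the profile values has expected area $15.25$, and HierRank on those values has $15.75$. The transform with rows $(5.5,-2.5)$, $(5.5,5.5)$ and $(3.5,3.5)$ is admissible and guarantees $16.25$. This is optimal, since replacing the child's row by $(1,0)$ gives a feasible $Q$ with $A(Q)=16.25$.

## 6 Conclusions

Conditional independence is not needed to profit from a hierarchy. The class-wise hit curves determine the best guarantee, and HierRank on transformed ranks, followed by randomization, attains it.

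Our model also leaves the dependence among sibling labels unrestricted. If their joint law is known, $V(\ell)$ remains guaranteed but may be improvable. For a single chain in Theorem 9 there is no such gap, because the prevalences determine the law of the labels. We have not treated the "OR" constraint on DAGs, and we have not tested the rule on data.

## Appendix A Proofs of Theorems

### A.1 Proof of Theorem 7

For $y\in\mathcal Y$, let $y^\downarrow$ be obtained by moving the ones of each row to the front. A parent's row has at least as many ones as its child's, so $y^\downarrow\in\mathcal Y$. Each row of $x$ is a rearrangement of the nonincreasing row of $\psi$. Hence
$$\langle x-t\mathbf 1,y\rangle\le\langle\psi-t\mathbf 1,y^\downarrow\rangle .$$
Maximizing over $y$ and using (4.1) gives $\sum_i(\bar x_i-t)^+\le\sum_i(\bar\psi_i-t)^+$ for all $t$. The totals agree, so $\bar x\prec\bar\psi\prec w$. Thus step 3 is possible.

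After step 3, the expected value of $U(\pi,y)$ is $\langle\bar x,y\rangle$. This is at least $\langle x,y\rangle$ by Proposition 5(a).

An exchange in step 4 gives the larger weight to the parent, so it cannot lower $U(\pi,y)$. It also reduces the number of inversions among that individual's objects, relative to a fixed topological order. Step 4 therefore stops after at most $M\binom K2$ exchanges. This proves (4.3).

Taking expectations gives $\mathbb E\,U\ge\langle\psi,\ell\rangle$ under every law in $\mathcal P(\ell)$. For an optimal $\psi$ this equals $V(\ell)$ by Proposition 6. Proposition 3 gives the matching upper bound. ■

### A.2 Proof of Theorem 8

Let $p\in\mathcal C$, and let $z$ be as in the definition of $U^\cap(\pi^\circ,p)$. Then
$$\langle x,p\rangle\le\sum_r\bar x_{\pi^\circ_r}\,p_{\pi^\circ_r}\le\sum_r\bar x_{\pi^\circ_r}\,z_r\le\sum_rw_rz_r=U^\cap(\pi^\circ,p).\tag{A.1}$$
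The first inequality is Proposition 5(a). The second is summation by parts, as $\bar x$ is nonincreasing along $\pi^\circ$. The third holds because $\bar x\prec w$ and $z$ is nonincreasing.

(a) Take $p=\mathbb E[Y\mid S]$. Since $x$ is a function of $S$, the left side of (A.1) has mean $V(\ell)$.

Conversely, use the law of Proposition 3 with an optimal $Q$. The conditional hit curve of any ranking lies below the concave curve $L\mapsto\sum_{r\le L}Q_{[r]}$. So does its least concave majorant. Hence $z\prec Q$ and $U^\cap\le A(Q)=V(\ell)$.

(b) The number of misordered pairs is $A(y)-U(\pi^\circ,y)$. Split the ranking into the linear pieces of the majorant of its hit curve. Suppose a piece holds $\alpha$ positives and $\beta$ negatives. The areas given by its best and worst internal orders differ by $\alpha\beta$, and the chord gives their average. Summing over the pieces,
$$U^\cap(\pi^\circ,y)-U(\pi^\circ,y)\le\tfrac12\sum\alpha\beta\le A(y)-U^\cap(\pi^\circ,y).$$
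Thus $A(y)-U\le2(A(y)-U^\cap)$. Now apply (A.1) with $p=y$. ■

### A.3 A Truncation Lemma

**Lemma 11** *Let $Q\in\mathcal Q(\ell)$ have nonincreasing rows, and let $G_k$ be the linear interpolation on $[0,M]$ of the partial sums of row $k$. For $\delta\ge0$ put*
$$g_k(u)=\min\{u,\ G_k(u)+\delta,\ s_k\}.$$
*Then $g_k$ is concave, $g_k(0)=0$ and $g_k(M)=s_k$. Almost everywhere, $0\le g_k'\le1$, and $g_p'\ge g_k'$ for $p\in pa(k)$. When $\delta=0$, the increments $Q'_{kj}=g_k(j)-g_k(j-1)$ satisfy $Q'\in\mathcal Q(\ell)$ and $Q'\prec Q$.*

**Proof** Concavity and the end values are immediate. The bounds $g_k(u)\le u$ and $g_k(u)\le s_k$ are tight at $0$ and $M$ respectively. So all slopes lie in $[0,1]$.

Monotonicity of $Q$ gives $G_k\le G_p$ and $s_k-G_k\le s_p-G_p$. It follows that
$$g_k\le g_p\qquad\text{and}\qquad s_k-g_k\le s_p-g_p .$$
Take a noninteger $u$ at which both functions are differentiable. If $g_p(u)=u$, then $g_p'(u)=1$. If $g_k(u)=s_k$, then $g_k'(u)=0$. Otherwise the displayed inequalities show that both minima are attained only by their middle terms. Then $g_p'(u)=Q_{p,\lceil u\rceil}\ge Q_{k,\lceil u\rceil}=g_k'(u)$. In each case $g_p'(u)\ge g_k'(u)$.

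For $\delta=0$ we have $H_k(j)\le g_k(j)\le G_k(j)$, which gives the last assertion. ■

### A.4 Proof of Theorem 9

Individuals are independent, so the lists ordered by LPR have profile $\ell$. The lower bound follows from Theorem 7. For the upper bound, take $Q$ as in Proposition 3(a) and apply Lemma 11 with $\delta=\sqrt M/4$.

*Comparison of curves.* Let $T,T_1,\dots,T_M$ be independent and uniform on $(0,M)$. Choose a nonincreasing $q_k$ such that $q_k(T)$ has the law of $LPR_k$. Let $\Phi(v)$ be the sum of the $v$ largest values $q_k(T_m)$, linearly interpolated. It is nondecreasing and $1$-Lipschitz, and its mean is the interpolated curve $H_k$.

The count $B=\#\{m:T_m\le u\}$ has mean $u$ and variance at most $M/4$. Therefore
$$\int_0^uq_k=\mathbb E\,\Phi(B)\le H_k(u)+\mathbb E(B-u)^+\le G_k(u)+\delta .$$
The integral is also at most $\min\{u,s_k\}$. So it is at most $g_k(u)$, with equality at $u=M$. This says that $LPR_k$ is below $g_k'(T)$ in convex order.

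*The law.* Two variables in convex order admit a martingale coupling (Strassen, 1965). Thus we can draw $L_k$ given $T$ so that $L_k$ has the law of $LPR_k$ and $\mathbb E[g_k'(T)\mid L_k]=L_k$. Draw $S_k$ from the conditional law of the score under $\mu_k$ given $LPR_k=L_k$. With an independent $\xi$ uniform on $(0,1)$, set $Y_k=\mathbb I\{\xi\le g_k'(T)\}$.

The labels respect the hierarchy by Lemma 11. The score $S_k$ has the correct marginal law, and $\mathbb P(Y_k=1\mid S_k)=L_k$. Hence $(Y_k,S_k)\sim\mu_k$. Take $M$ independent copies, using $T_m$ for individual $m$.

*The bound.* Given the scores and all $T_m$, the labels have mean $P_{km}=g_k'(T_m)$. So no rule exceeds $\mathbb E\,A(P)$. For the AUHC,
$$A(z)=\tfrac12\sum_{i,i'}\max(z_i,z_{i'})+\tfrac12\sum_iz_i .$$
Two entries of one column of $P$ are nonincreasing functions of the same variable, so their exceedance events are nested. Replacing them by independent copies therefore cannot lower their expected maximum.

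Let $\kappa$ be an independent uniform class, and put $Z=g_\kappa'(T)$ and $W=G_\kappa'(T)$. With tildes denoting independent copies,
$$\mathbb E\,A(P)\le\tfrac{n^2}2\,\mathbb E\max(Z,\tilde Z)+\tfrac s2,\qquad A(Q)=\tfrac{n^2}2\,\mathbb E\max(W,\tilde W)+\tfrac s2 .$$
Let $F_Z(v)$ be the integral over $[0,v]$ of the decreasing quantile function of $Z$. Then $\frac12\mathbb E\max(Z,\tilde Z)=\int_0^1F_Z$. By concavity of the $g_k$,
$$nF_Z(v)=\max\Big\{\sum_kg_k(u_k):\ 0\le u_k\le M,\ \sum_ku_k=nv\Big\}.$$
The same formulas hold for $W$ with $G_k$ in place of $g_k$. Since $g_k\le G_k+\delta$, we get $F_Z\le F_W+\delta/M$. Hence $\mathbb E\,A(P)\le V(\ell)+n^2\delta/M$, as required. ■

### A.5 Proof of Theorem 10

We first show that if the hit curves of any two profiles $\ell,\ell'$ differ by at most $\delta$, then
$$V(\ell')\le V(\ell)+3K\delta w_1.\tag{A.2}$$
Let $Q$ be optimal for $\ell$. For each class $k$, follow the polygonal path in $\mathbb R^M$ through the rows $Q_k,Q_{pa(k)},\dots$ up to the root, and continue in the direction $\mathbf 1$. For $t\ge s_k$, let $R_k(t)$ be the point of this path with coordinate sum $t$. It is coordinatewise nondecreasing in $t$, and it equals $R_{pa(k)}(t)$ once $t\ge s_{pa(k)}$. With $e_j$ the unit vectors, set
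$$Q'_k=R_k(s_k'+\delta)+\delta e_1-2\delta e_M .$$
This array is monotone because $s'_{pa(k)}\ge s'_k$. Row $k$ has total $s_k'$, and for $j<M$ its $j$-th partial sum is at least $H_k(j)+\delta\ge H_k'(j)$. So $Q'\in\mathcal Q(\ell')$.

The positive entries of $Q'_k-Q_k$ sum to at most $3\delta$. Every $a\prec w$ has entries in $[0,w_1]$, and (A.2) follows.

Since $\Psi$ is a polyhedron and $\mathcal L$ is a polytope, linear programming duality and Proposition 6 give
$$\max_{\psi\in\Psi}\min_{\ell'\in\mathcal L}\langle\psi,\ell'\rangle=\min_{\ell'\in\mathcal L}V(\ell').$$
By (4.3), the rule earns at least this amount. Apply (A.2) with the two profiles exchanged and $\delta=2\varepsilon M$. The amount is then at least $V(\ell)-6\varepsilon nw_1$. ■

## References

Arieli, I., Babichenko, Y., Talgam-Cohen, I., and Zabarnyi, K. (2025). A random dictator is all you need. *American Economic Journal: Microeconomics*.

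Balcan, M.-F., Bansal, N., Beygelzimer, A., Coppersmith, D., Langford, J., and Sorkin, G. B. (2008). Robust reductions from ranking to classification. *Machine Learning*, 72:139–153.

Barlow, R. E. and Brunk, H. D. (1972). The isotonic regression problem and its dual. *Journal of the American Statistical Association*, 67:140–147.

de Oliveira, H., Ishii, Y., and Lin, X. (2026). Robust aggregation of correlated information. arXiv:2106.00088, version of September 2026.

Guo, X., Li, Y., and Mu, Y. (2026). Robust aggregation of calibrated forecasts. arXiv:2606.31020.

Jiang, C.-R., Liu, C.-C., Zhou, X. J., and Huang, H. (2014). Optimal ranking in multi-label classification using local precision rates. *Statistica Sinica*, 24:1547–1570.

Lawler, E. L. (1978). Sequencing jobs to minimize total weighted completion time subject to precedence constraints. *Annals of Discrete Mathematics*, 2:75–90.

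Marshall, A. W., Olkin, I., and Arnold, B. C. (2011). *Inequalities: Theory of Majorization and Its Applications*, 2nd edition. Springer.

Provost, F. and Fawcett, T. (2001). Robust classification for imprecise environments. *Machine Learning*, 42:203–231.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Sidney, J. B. (1975). Decomposition algorithms for single-machine sequencing with precedence relations and deferral costs. *Operations Research*, 23:283–298.

Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36:423–439.

Ye, Y., Ho, C., Jiang, C.-R., Lee, W. T., and Huang, H. (2022). Ranking hierarchical multi-label classification results with mLPRs. arXiv:2205.07833. Our numbering and terminology follow the earlier version, *Decision making for hierarchical multi-label classification*.
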